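\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Non-Negative $L_1$-Approximation Requires Polynomially Larger Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Mehrotra, and Zampetakis showed that the $L_1$-approximating polynomials obtained from Gaussian surface area bounds can be made non-negative by doubling their degree. They asked when an $L_1$-approximation can be turned into a lower-bounded one at little or no cost in degree.

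We prove that in general the cost is polynomial, even under the standard Gaussian. For an absolute constant $c>0$, we construct sets whose indicators are $\eps$-approximated in $L_1$ with degree $k$, while every non-negative polynomial of degree $k^{1+c}$ has error $\frac12-o(1)$ or more, which is no better than a constant function. The same holds for polynomials that are only required to stay above $-\exp(k^c)$. A quadratic increase in degree always suffices for constant error, so the worst-case exponent lies between $1+c$ and $2$.
\end{abstract}

\section{Introduction and Main Result}

Approximation by low-degree polynomials in $L_1$ governs agnostic learning under Gaussian marginals. It is sufficient for $L_1$-regression \cite{KKMS08,KOS08} and essentially necessary for statistical query algorithms \cite{DKPZ21}. Some algorithms, such as those for smoothed learning from positive examples \cite{LMZ26b}, also ask that the approximant be bounded below. This led Lee, Mehrotra, and Zampetakis \cite{LMZ26a} to the following notion.

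\begin{definition}[Lower-Bounded $L_1$-Approximation]
Let $\gamma_d$ be the standard Gaussian measure on $\R^d$ and let $H\subseteq\R^d$ be measurable. A polynomial $q$ \emph{$\eps$-approximates} $H$ if $\E_{\gamma_d}|q-\one_H|\le\eps$. It is \emph{$M$-lower-bounded} if $q\ge -M$ on all of $\R^d$, and \emph{non-negative} if this holds with $M=0$.
\end{definition}

They proved that a set of Gaussian surface area (GSA) at most $\Gamma$ has a non-negative $\eps$-approximant of degree $O(\Gamma^2\eps^{-2}\log(1/\eps))$. This is only twice the degree given by \cite{KOS08,PSW26} without the constraint. They asked which $L_1$-approximations can be upgraded to lower-bounded ones with little or no loss in degree, and how large the gap between the two notions is.

One direction follows from known results. If a polynomial $p$ of degree $k$ $\eps$-approximates $H$, then $\{p\ge\frac12\}$ differs from $H$ in measure at most $2\eps$ and has GSA $O(k)$ \cite{Kan11}. Hence $H$ has a non-negative $3\eps$-approximant of degree $O(k^2\eps^{-2}\log(1/\eps))$. The question is whether $k^2$ can be replaced by $O(k)$, or at least by $k^{1+o(1)}$. We show that it cannot.

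\begin{theorem}[Polynomial Separation]\label{thm:main}
There is an absolute constant $c>0$ such that, for every $\eps\in(0,\frac12)$ and every sufficiently large $k$, there are $d\le k^{1/c}$ and a closed set $H\subseteq\R^d$ with the following properties.
\begin{enumerate}
\item Some polynomial of degree at most $k$ $\eps$-approximates $H$.
\item Every non-negative polynomial $q$ of degree at most $k^{1+c}$ satisfies
\[
 \bigl|\E_{\gamma_d}[q\cdot(2\cdot\one_H-1)]\bigr|\le e^{-3k^c}\,\E_{\gamma_d}[q].
\]
\item Every $e^{k^c}$-lower-bounded polynomial $q$ of degree at most $k^{1+c}$ satisfies
\[
 \E_{\gamma_d}|q-\one_H|\ge\tfrac12-e^{-k^c}.
\]
\end{enumerate}
\end{theorem}

Thus a signed polynomial of degree $k$ can place almost all of its mass on $H$, while every non-negative polynomial of degree $k^{1+c}$ splits its mass almost evenly between $H$ and its complement. Upper sandwiching polynomials and squares of $L_2$-approximants are non-negative $L_1$-approximants, so these also need degree greater than $k^{1+c}$. Section~\ref{sec:discussion} transfers the separation to the Boolean cube. The constant $c$ that we obtain is very small.

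The proof builds one gadget with a large constant gap and composes it with itself. The gadget is a sum of independent terms $Y_j$, where $Y_j$ is cheap to approximate but $Y_j^2$ is expensive. A signed approximant can be multilinear in the $Y_j$ and never pay for the squares. We show that a non-negative polynomial must pay for them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on powers of the circle $\T=\R/2\pi\Z$ with the uniform measure, and pass to Gaussian space at the end. For a frequency $b\in\Z^n$, put
\[
 \psi(b)=\sum_j\log(1+|b_j|),\qquad
 w(b)=\sum_{j:\,b_j\ne0}\varphi(|b_j|),\qquad\text{where }\varphi(u)=\exp(u^{3/4}).
\]
The \emph{Euclidean degree} of a trigonometric polynomial is the largest value of $|b|^2=\sum_jb_j^2$ among its frequencies. Its \emph{logarithmic degree} is the largest value of $\psi(b)$. Both degrees add under products of functions of disjoint variables, and $\psi(b)\le|b|^2$. Approximants may have complex coefficients. An \emph{angle} is a continuous map $\T^n\to\T$ whose value is uniformly distributed. \emph{Copies} of a function always use disjoint variables.

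The following lemma is proved in Section~\ref{sec:gadget}.

\begin{lemma}[Gadget]\label{lem:gadget}
There is an absolute constant $\delta\in(0,1]$ such that, for every $A\ge1$, there are integers $n,\Lambda\ge1$ and an angle $G\colon\T^n\to\T$ with the following properties.
\begin{enumerate}
\item[(a)] For every integer $a\ne0$ and real $u\ge|a|$, there is a trigonometric polynomial $P$ with $\|e^{iaG}-P\|_1\le e^{-u}/2$ whose frequencies satisfy $\|b\|_\infty\le u$ and $w(b)\le\Lambda\varphi(u)$.
\item[(b)] Let $G_1,\dots,G_\ell$ be copies of $G$ and let $a\in\Z^\ell$. Every trigonometric polynomial $U\ge0$ of logarithmic degree at most $A\Lambda\psi(a)$ satisfies
\[
 \bigl|\E\bigl[U e^{i\sum_ja_jG_j}\bigr]\bigr|\le e^{-\delta\psi(a)}\,\E U.
\]
\end{enumerate}
\end{lemma}

We track two quantities under composition.
\begin{itemize}
\item An angle $\theta$ has \emph{cost} $\kappa$ if, for all integers $a\ne0$ and all real $u\ge|a|$, the function $e^{ia\theta}$ is within $e^{-u}$ in $L_1$ of a trigonometric polynomial of Euclidean degree at most $\kappa\varphi(u)$.
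\item It has \emph{hardness} $\lambda$ if, for any number of copies $\theta_1,\dots,\theta_\ell$, every $a\in\Z^\ell$, and every trigonometric polynomial $W\ge0$ of logarithmic degree at most $\lambda\psi(a)$,
\[
 \bigl|\E\bigl[We^{i\sum_ja_j\theta_j}\bigr]\bigr|\le4e^{-\delta\psi(a)}\,\E W.
\]
\end{itemize}
The identity map on $\T$ has some absolute cost $\kappa_0$, and it has hardness $\frac12$.

\medskip\noindent\textbf{Step 1: Sums of copies.}
For a long sum of angles, extra precision adds little to the degree.

\begin{lemma}\label{lem:sum}
There is an absolute integer $C_1\ge1$ with the following property. Let $\theta$ have cost $\kappa$, let $L$ be a power of two, and let $\Theta$ be a sum of $L$ copies of $\theta$. For every integer $a\ne0$ and every $u\ge0$, the function $e^{ia\Theta}$ can be approximated to $L_1$-error $e^{-u}$ with Euclidean degree at most
\[
 \kappa\bigl(C_1L\,\varphi(|a|)+L^{3/5}\varphi(u)\bigr).
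\]
\end{lemma}

\begin{proof}
Let $D_j(u)$ be the least sufficient degree when $L=2^j$, and let $F$ be the corresponding function $e^{ia\Theta}$. Take approximants $P_0,P_1$ of $F$ with errors $e^{-u/2-1}$ and $e^{-u-2}$, and set
\[
 Q=P_1\otimes P_0+P_0\otimes P_1-P_0\otimes P_0.
\]
Then
\[
 F\otimes F-Q=(F-P_0)\otimes(F-P_0)+(F-P_1)\otimes P_0+P_0\otimes(F-P_1).
\]
Since $\|P_0\|_1\le2$, this has $L_1$-norm at most $5e^{-u-2}\le e^{-u}$. Hence
\[
 D_{j+1}(u)\le D_j(u+2)+D_j(u/2+1).
\]
There is an absolute $C'$ such that $\varphi(u+2)+\varphi(u/2+1)\le\frac32\varphi(u)+C'$ for all $u\ge0$. By induction, $D_j(u)\le\kappa(\alpha_j+(3/2)^j\varphi(u))$, where $\alpha_0=\varphi(|a|)$ and $\alpha_{j+1}=2\alpha_j+C'(3/2)^j$. Finally, $\alpha_j\le2^j(\varphi(|a|)+2C')$ and $(3/2)^j\le L^{3/5}$.
\end{proof}

\noindent\textbf{Step 2: Composition.}
Fix the gadget of Lemma~\ref{lem:gadget} with $A=8C_1$. Fix a power of two $L$ that is sufficiently large in terms of $n$, and put $B=2C_1L\Lambda$. All of these are absolute constants. Given an angle $\theta$, define the angle
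\[
 \theta'=G(\Theta_1,\dots,\Theta_n),
\]
where each $\Theta_j$ is a sum of $L$ fresh copies of $\theta$. The $\Theta_j$ are independent and uniform.

\begin{lemma}\label{lem:compose}
If $\theta$ has cost $\kappa$ and hardness $\lambda$, then $\theta'$ has cost $B\kappa$ and hardness $4B\lambda$.
\end{lemma}

\begin{proof}
For the cost, take $P$ from Lemma~\ref{lem:gadget}(a). It has at most $(2u+1)^n$ terms, with coefficients of modulus at most $\|P\|_1\le2$. In each term, replace every nonconstant factor $e^{ib_j\Theta_j}$ by the approximant of Lemma~\ref{lem:sum} with error $e^{-u'}$, where
\[
 u'=u+n\log(2u+1)+\log(8n).
\]
By independence, each product changes by at most $(1+e^{-u'})^n-1\le2ne^{-u'}$ in $L_1$. So the total added error is at most $e^{-u}/2$. We have $\varphi(u')\le C(n)\varphi(u)$ for all $u\ge1$, with $C(n)$ depending only on $n$. For large $L$, the resulting degree is therefore at most
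\[
 \kappa\bigl(C_1L\Lambda+nC(n)L^{3/5}\bigr)\varphi(u)\le B\kappa\varphi(u).
\]

For the hardness, let $W\ge0$ have mean $1$ and logarithmic degree at most $4B\lambda\psi(a)=\lambda LD$, where $D=A\Lambda\psi(a)$. The case $a=0$ is trivial. Otherwise, integrate out the copies with $a_j=0$, so that $\psi(a)\ge\ell\log2$.

Weight the inputs by $W$, and let $\mu$ be the resulting joint law of the $n\ell$ sums $\Theta$. A character of these sums with frequency $b$ is a character of the copies of $\theta$ whose frequency has $\psi$-value $L\psi(b)$. The hardness of $\theta$ thus gives $|\widehat\mu(b)|\le4e^{-\delta L\psi(b)}$ whenever $\psi(b)>D$. Since $\sum_{j\in\Z}(1+|j|)^{-2}\le3$ and $D\ge\psi(a)$,
\[
 \sum_{\psi(b)>D}|\widehat\mu(b)|\le4\cdot3^{n\ell}e^{-(\delta L-2)D}\le e^{-\psi(a)},
\]
provided that $\delta L\ge2n+5$. Hence $\mu$ has a continuous density $U_0\ge0$.

Let $U$ be $e^{-\psi(a)}$ plus the part of $U_0$ with $\psi(b)\le D$. Then $U\ge0$, $\E U\le2$, and $\|U-U_0\|_\infty\le2e^{-\psi(a)}$. By Lemma~\ref{lem:gadget}(b),
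\[
 \bigl|\E\bigl[We^{i\sum_ja_j\theta'_j}\bigr]\bigr|
 =\bigl|\E\bigl[U_0e^{i\sum_ja_jG_j}\bigr]\bigr|
 \le2e^{-\delta\psi(a)}+2e^{-\psi(a)}\le4e^{-\delta\psi(a)}.\qedhere
\]
\end{proof}

Choose $r$ with $(3B)^r\le k<(3B)^{r+1}$. Applying Lemma~\ref{lem:compose} $r$ times to the identity gives an angle of cost $\kappa_0B^r$ and hardness $\frac12(4B)^r$. Let $\Theta^*\colon\T^d\to\T$ be a sum of $2^r$ copies of this angle, so that $d=(2nL)^r$. Define
\[
 \alpha=4\sqrt{\log d},\qquad
 H=\{x\in\R^d:\cos\Theta^*(\alpha x)\ge0\},\qquad f=2\cdot\one_H-1.
\]
Thus $f(x)=f_0(\Theta^*(\alpha x))$, where $f_0\colon\T\to\{\pm1\}$ has mean zero.

We use two standard facts about Gaussian space \cite{OD14}. First, the squared norms of the Hermite levels of $e^{i\xi\cdot x}$ form the Poisson distribution with mean $|\xi|^2$. Second, by hypercontractivity, $\|q\|_2\le3^{\deg q}\|q\|_1$ for every polynomial $q$.

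\medskip\noindent\textbf{Step 3: The signed approximant.}
Approximate $f_0$ to $L_1$-error $\eps/4$ by a trigonometric polynomial depending only on $\eps$, and apply Lemma~\ref{lem:sum} to each of its terms. This gives $P$ of Euclidean degree $k_1=O_\eps((2B)^r)$ with $\|f_0(\Theta^*)-P\|_1\le\eps/2$. Under $\gamma_d$, the density of $\alpha x\bmod2\pi$ is at most $\sum_be^{-\alpha^2|b|^2/2}\le2$. Hence $\E_{\gamma_d}|f(x)-P(\alpha x)|\le\eps$.

The polynomial $P$ has at most $(2d+1)^{k_1}$ terms, with coefficients of modulus at most $2$. By the Poisson tail bound, truncating the Hermite expansion of any one $e^{i\alpha b\cdot x}$ at degree $k$ gives squared $L_2$-error at most $e^{2\alpha^2k_1-k}$. Since $k_1\log d=O_\eps(r(2B)^r)=o(k)$, the total truncation error is $o(1)$. If $\widetilde P$ is the truncated sum, then $(1+\re\widetilde P)/2$ proves Part~1.

\medskip\noindent\textbf{Step 4: The lower bound.}
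Let $q\ge0$ have Gaussian mean $1$ and degree at most $k_2=(4B)^r$. Let $\mu$ be the law of $\alpha x\bmod2\pi$ when $x$ has law $q\gamma_d$. The Hermite levels of $e^{i\xi\cdot x}$ up to $k_2$ have total squared norm at most $2^{k_2}e^{-|\xi|^2/2}$. By Cauchy--Schwarz,
\[
 |\widehat\mu(b)|\le5^{k_2}d^{-4|b|^2},\qquad\text{and so}\qquad
 \sum_{|b|^2>k_2}|\widehat\mu(b)|\le5^{k_2}d^{-2k_2}\sum_bd^{-2|b|^2}\le e^{-k_2}.
\]
As in Lemma~\ref{lem:compose}, the density of $\mu$ is uniformly within $2e^{-k_2}$ of a trigonometric polynomial $W\ge0$ with $\E W\le2$ and logarithmic degree at most $k_2$.

For $r\ge2$ we have $k_2\le\frac12(4B)^r\cdot2^r\log2$. So the hardness bound gives
\[
 |\E[We^{ia\Theta^*}]|\le8(1+|a|)^{-\delta2^r}\qquad\text{for every integer }a\ne0.
\]
Summing over $a$ shows that the density of $\Theta^*$ under the weight $W$ is within $O(2^{-\delta2^r})$ of a constant. Therefore
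\[
 |\E_{\gamma_d}[qf]|\le O(2^{-\delta2^r})+2e^{-k_2}.
\]
For a small absolute $c>0$ and all large $k$, the right side is at most $\zeta=e^{-3k^c}$, and also $k_2\ge k^{1+c}$ and $d\le k^{1/c}$. This proves Part~2.

For Part~3, put $M=e^{k^c}$. We may assume $\E q\le2$, since otherwise the error exceeds $1$. Part~2, applied to $1$ and to $q+M$, gives $\gamma_d(H)\ge\frac12-\zeta$ and $|\E[qf]|\le(2M+2)\zeta$. Consequently,
\[
 \E|q-\one_H|\ge\E[(\one_H-q)f]=\gamma_d(H)-\E[qf]\ge\tfrac12-(2M+3)\zeta\ge\tfrac12-e^{-k^c}.\qedhere
\]
\end{proof}

\section{Proof of the Gadget Lemma}\label{sec:gadget}

In this section, $c$ and $C$ denote positive absolute constants that may change from line to line. We take an integer $m$ sufficiently large in terms of $A$, and then an integer $R$ sufficiently large in terms of $m$. Put
\[
 \omega=\frac{\log m}{3\pi},\qquad
 \eta=e^{-(\log m)^{3/2}},\qquad
 \rho=\frac{e^{-m/2}}{\sqrt{2\pi m}},\qquad
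 N=\left\lceil\frac1{\rho\eta^2}\right\rceil.
\]
For a real variable $t$, write
\[
 v=\sqrt m\,t-m\qquad\text{and}\qquad Y(t)=e^{-v^2}\cos(\omega v).
\]
If $t$ is standard Gaussian, then
\begin{equation}\label{eq:density}
 v\text{ has density }\rho\,e^{-v-v^2/(2m)}.
\end{equation}

The inputs of the gadget are one coordinate $x_*$ and $N+1$ \emph{blocks} $x_0,\dots,x_N\in\T^R$. Define
\[
 t_j=\sqrt{2/R}\,\sum_{l=1}^R\cos x_{j,l},\qquad Y_j=Y(t_j),\qquad
 G=x_*+t_0+\eta\sum_{j=1}^NY_j\pmod{2\pi}.
\]
The term $x_*$ makes $G$ uniform. As $R\to\infty$, each $t_j$ tends in law to a standard Gaussian, and $\E e^{zt_j}\le e^{z^2/2}$ for all real $z$. By \eqref{eq:density}, $\E Y^4\le\E Y^2\le C\rho$ for Gaussian $t$, and hence also on a block.

We use the identity
\begin{equation}\label{eq:fourier}
 e^{i\nu v-v^2}=\frac1{2\sqrt\pi}\int_\R e^{sv}\,e^{(s-i\nu)^2/4}\,d\tau,\qquad s=\sigma+i\tau,
\end{equation}
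valid for all real $\nu$ and $\sigma$. The next two lemmas reflect a threshold at frequency $(\log m)/(2\pi)$ in $v$. The frequency $\omega$ of $Y$ lies below it, and the frequency $2\omega$ of $Y^2$ lies above it.

\medskip\noindent\textbf{The function $Y$ is cheap.}
The error of an approximant to $Y$ needs to be small in $L_1$ only on the rare side $v\ge0$. On the other side an $L_2$ bound suffices, because independent errors cancel. A bar denotes subtraction of the mean.

\begin{lemma}\label{lem:cheap}
There is a real univariate polynomial $p$ of degree at most $64m$ such that, for independent standard Gaussians $t_j$ and every set $J$ of at most $N$ indices,
\[
 \Bigl\|\sum_{j\in J}\bigl(\bar Y(t_j)-\bar p(t_j)\bigr)\Bigr\|_1\le e^{-c\log^2m}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal E(v)=(e^v+e^{v/2})e^{v^2/(8m)}$, and consider the Banach space of continuous complex functions $h$ with norm $\sup_v|h(v)|/\mathcal E(v)<\infty$. Since $v/2+v^2/(16m)\ge-m$,
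\[
 \mathcal E(v)\ge e^{-m}\max(1,e^v)\,e^{v^2/(16m)}.
\]
Also $|v|^j\le(8mj/e)^{j/2}e^{v^2/(16m)}$ for $j\ge1$. So the power series of $s\mapsto e^{sv}$ converges in this space for all complex $s$.

Let $\Delta(s)$ be the distance from $e^{sv}$ to the polynomials of degree at most $64m$. On the strip $\frac12\le\re s\le1$ we have $\Delta(s)\le1$. For real $s\in[\frac12,1]$, Taylor's theorem with $j=64m$ gives
\[
 \Delta(s)\le\sup_v\frac{|v|^j\max(1,e^v)}{j!\,\mathcal E(v)}\le e^m(8em/j)^{j/2}\le e^{-m}.
\]

Let $\mathcal L$ be a functional of norm at most $1$ that vanishes on these polynomials. Put $h(s)=-ie^{2\pi i(s-1/2)}$, so that $\re h=e^{-2\pi\tau}\sin(2\pi(\sigma-\frac12))$. The analytic function $\mathcal L(e^{sv})e^{mh(s)}$ is bounded on the upper half of the strip and has modulus at most $1$ on its boundary. By the Phragm\'en--Lindel\"of principle, it has modulus at most $1$ throughout. The Hahn--Banach theorem and complex conjugation now give
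\[
 \Delta(\tfrac34+i\tau)\le\exp\bigl(-me^{-2\pi|\tau|}\bigr).
\]

Use \eqref{eq:fourier} with $\nu=\omega$ and $\sigma=\frac34$. For $|\tau|\le5\omega/4$, we have $\Delta\le\exp(-m^{1/6})$. The remaining $\tau$ have total weight at most $Ce^{-\omega^2/64}$. Taking real parts, we obtain $p$ with $|Y-p|\le\eps_0\mathcal E$, where $\eps_0=e^{-c\log^2m}$.

Split $Y-p=r_1+r_2$, where $r_1$ is supported on $v\ge0$ and $r_2$ on $v<0$. By \eqref{eq:density}, $\E|r_1|\le C\eps_0\rho\sqrt m$ and $\E r_2^2\le C\eps_0^2\rho\sqrt m$. The norm in the statement is therefore at most
\[
 2N\,\E|r_1|+(N\,\E r_2^2)^{1/2}\le C\eps_0\sqrt m\,\eta^{-2}.
\]
This is $e^{-\Omega(\log^2m)}$, since $\log(1/\eta)=(\log m)^{3/2}$.
\end{proof}

\noindent\textbf{The function $Y^2$ is expensive.}
Put $\tau_0=(\log m)/(24\pi)$ and $K=m\tau_0^2/24$, so that $K=\Theta(m\log^2m)$. We first record a hypercontractive estimate: every real trigonometric polynomial $U$ of logarithmic degree at most $D$ satisfies
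\begin{equation}\label{eq:hyper}
 \|U\|_2\le e^{4D}\|U\|_1.
\end{equation}To see this, let $T$ be the multiplier $(1+|b|)^{-2}$ on $\T$. For real $h$ with mean zero, Cauchy--Schwarz gives $\|Th\|_\infty\le\frac12\|h\|_2$. For real $y$, it follows that
\[
 \E(y+Th)^4\le y^4+8y^2\|Th\|_\infty^2+3\|Th\|_\infty^4\le(y^2+\|h\|_2^2)^2.
\]
So $T$ is a contraction from $L_2$ to $L_4$, and by Minkowski's inequality so are its tensor powers. Hence $\|U\|_4\le e^{2D}\|U\|_2$, and \eqref{eq:hyper} follows from $\|U\|_2\le\|U\|_1^{1/3}\|U\|_4^{2/3}$.

\begin{lemma}\label{lem:witness}
On one block there is a function $g\colon\T^R\to[-1,1]$ such that
\[
 \E g^2\le\rho,\qquad\E[gY^2]\ge c\rho,\qquad\text{and}\qquad
 \widehat g(b)=0\ \text{ whenever }\psi(b)\le K.
\]
\end{lemma}

\begin{proof}
We construct an approximate version first. Define
\[
 \Xi(s)=\exp\bigl(-m^{7/6}e^{2\pi i(s-1/4)}\bigr),\qquad
 g_0=\re\frac1{2\sqrt\pi}\int_\R e^{sv}\,e^{(s-2i\omega)^2/4}\,\Xi(s)\,d\tau.
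\]
For $0\le\sigma\le\frac12$, we have $|\Xi|\le1$ and $|\Xi-1|\le m^{7/6}e^{-2\pi\tau}$. By Cauchy's theorem, the integral is the same for all such $\sigma$.

Taking $\sigma=0$ and using \eqref{eq:fourier} together with $e^{-4\pi\omega}=m^{-4/3}$ gives
\[
 \sup_v|g_0-e^{-v^2}\cos(2\omega v)|\le Cm^{-1/6}.
\]
Taking $\sigma=\frac12$ and using Plancherel's theorem gives $\int g_0^2e^{-v}\,dv\le C$. The function $\cos(2\omega v)\cos^2(\omega v)$ has average $\frac14$. So \eqref{eq:density} and the Riemann--Lebesgue lemma yield
\begin{equation}\label{eq:gzero}
 \|g_0\|_\infty\le C,\qquad\E g_0^2\le C\rho,\qquad\E[g_0Y^2]\ge c\rho
\end{equation}
for Gaussian $t$. Since $g_0$ is bounded and continuous, \eqref{eq:gzero} also holds on a block.

Let $\Pi$ be the projection onto frequencies with $\psi(b)\le K$. These have at most $K/\log2$ nonzero entries. Take $\sigma=\frac14$ and write $e^{sv}=e^{-sm}\phi^{\otimes R}$, where $\phi(x)=\exp(s\sqrt{2m/R}\cos x)$. Weighting each nonzero entry by $\frac12$ gives
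\[
 \|\Pi e^{sv}\|_2^2\le e^{K-m/2}\bigl(|\E\phi|^2+\tfrac12\Var\phi\bigr)^R
 \ \xrightarrow[R\to\infty]{}\
 e^{K-m/2+m(3\sigma^2-\tau^2)/2}\le e^{K-m\tau^2/2}.
\]
Also $\|e^{sv}\|_2\le1$ for all $R$ and $\tau$. On this line, $|\Xi(s)|\le\exp(-m^{13/12})$ for $\tau\le\tau_0$, while $m\tau^2/4\ge6K$ for $\tau\ge\tau_0$. By dominated convergence, $\|\Pi g_0\|_2\le e^{-5K}$ for large $R$.

Now give real $L_1(\T^R)$ the equivalent norm
\[
 \|h\|_*=\inf\{\|h_1\|_1+\sqrt\rho\,\|h_2\|_2:\ h=h_1+h_2\},
\]
whose dual norm is $\max(\|g\|_\infty,\|g\|_2/\sqrt\rho)$. Suppose that $P$ has logarithmic degree at most $K$ and $\|Y^2-P\|_*\le\rho$. Then $\|P\|_1\le1+\sqrt\rho\le2$. By \eqref{eq:hyper}, $|\E[g_0P]|\le2e^{-K}=o(\rho)$. By \eqref{eq:gzero},
\[
 C\,\|Y^2-P\|_*\ge\E[g_0(Y^2-P)]\ge c\rho.
\]
Thus $Y^2$ is at distance $\Omega(\rho)$ from all polynomials of logarithmic degree at most $K$. The Hahn--Banach theorem supplies $g$.
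\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}(a)]
We prove the claim with an integer $\Lambda=Cm$. The factor $e^{iax_*}$ is kept exactly and adds at most $\varphi(u)$ to $w(b)$. It remains to approximate
\[
 F=e^{iat_0}\prod_{j=1}^NF_j,\qquad\text{where }F_j=e^{i\beta Y_j}\text{ and }\beta=a\eta.
\]

\noindent\emph{Case 1: $u\le(\log m)^{7/5}$.}
The approximant in this case will have $\|b\|_\infty\le1$, so we may round $u$ up to an integer. This leaves finitely many pairs $(a,u)$.

First let the $t_j$ be independent standard Gaussians. Partition $\{1,\dots,N\}$ into $a^2$ sets $J$ of size at most $2N/a^2$, so that $|J|\beta^2\rho\le4$. Let $F_j'=z_0+z_1\bar Y_j$ be the orthogonal projection of $F_j$ onto the span of $1$ and $Y_j$. Then $|z_0|\le1$, $|z_1|\le|\beta|$, and
\[
 \|F_j-F_j'\|_2^2\le\|F_j-1-i\beta Y_j\|_2^2\le C\beta^4\rho.
\]
By orthogonality,
\[
 \Bigl\|\prod_{j\in J}F_j-\prod_{j\in J}F_j'\Bigr\|_2^2=1-\prod_{j\in J}\|F_j'\|_2^2\le C\beta^2.
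\]
Write $\prod_{j\in J}F_j'=\sum_lz_0^{|J|-l}e_l(z_1\bar Y)$, where $e_l$ is the $l$th elementary symmetric polynomial in the variables indexed by $J$. The terms are orthogonal, with squared norms at most $C^l/l!$. So discarding those with $l>C'u$, for a large absolute $C'$, costs at most $e^{-4u}/200$.

Next, replace $\bar Y$ by $\bar p$ from Lemma~\ref{lem:cheap}. If $J_1,\dots,J_l$ are the classes of a uniformly random $l$-coloring of $J$, then
\[
 e_l(X)=\frac{l^l}{l!}\,\E_{\rm coloring}\prod_{h=1}^l\,\sum_{j\in J_h}X_j.
\]
For a fixed coloring, the $l$ sums are independent. They have $L_1$-norm at most $C$ both for $X=z_1\bar Y$ and for $X=z_1\bar p$. Replacing them one at a time shows that the total change, over all $l\le C'u$, is at most $e^{Cu-c\log^2m}$.

In the present range of $u$, the three errors add up to at most $e^{-4u}/100$. The polynomial obtained for $J$ has degree at most $Cmu$. Hermite truncation approximates $e^{iat_0}$ to the same error with degree $Cu^2$. Multiplying these $a^2+1$ independent approximants gives a polynomial $Q(t_0,\dots,t_N)$ of degree at most $Cmu^3$ with Gaussian $L_1$-error at most $e^{-u}/4$.

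To pass to the torus, expand $Q$ in products of monic Hermite polynomials $\mathrm{He}_l(t_j)$. Replace each factor by $l!\,e_l(X)$, where $X=(\sqrt{2/R}\cos x_{j,h})_{h\le R}$. By Newton's identities, $l!\,e_l(X)$ is a fixed polynomial in $t_j$ and the power sums $s_2,\dots,s_l$ of $X$. It equals $\mathrm{He}_l(t_j)$ when $s_2=1$ and the higher power sums vanish. As $R\to\infty$, the power sums stay bounded and converge in probability to these values, and all moments of $t_j$ stay bounded.

So the replacement changes $Q$ by $o(1)$ in $L_1$, and $\|F-Q\|_1$ converges to its Gaussian value. For large $R$, the error is at most $e^{-u}/2$. All frequencies satisfy $\|b\|_\infty\le1$ and $w(b)\le Cmu^3\le Cm\varphi(u)$.

\medskip\noindent\emph{Case 2: $u>(\log m)^{7/5}$.}
Here we truncate the Fourier series of $F$. Draw $b$ with probability $|\widehat F(b)|^2$; its restrictions to different blocks are independent. We show that each of the following fails with probability at most $e^{-3u}$.

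\emph{(i) The vector $b$ is nonzero on at most $Cu^2$ blocks.}
For $j\ge1$, it is nonzero on block $j$ with probability $\Var F_j\le C\beta^2\rho$. These probabilities sum to $O(u^2)$, and the Chernoff bound applies.

\emph{(ii) Each block contains at most $Cm^2(u+m)^2$ nonzero entries.}
On one block, let $\Pi_{>S}$ keep the frequencies with more than $S\ge1$ nonzero entries. For real $\xi$, weighting each nonzero entry by $2$ gives
\[
 \|\Pi_{>S}e^{i\xi t}\|_2^2\le\min\{1,\,2^{-S}(1+\xi^2/R)^R\}\le e^{(2|\xi|-\sqrt S)/m}.
\]
The last inequality follows by treating $2|\xi|\ge\sqrt S$ and $2|\xi|<\sqrt S$ separately.

By \eqref{eq:fourier} with $\sigma=0$, we can write $Y(t)=\int e^{i\xi t}\,d\mu(\xi)$ with $\int e^{|\xi|/m}\,d|\mu|\le C$. This weighted norm is submultiplicative, so it is at most $e^{Cu}$ for $e^{i\beta Y}$. The same bound holds for $e^{iat}$. Hence a given block has more than $S$ nonzero entries with probability at most $e^{Cu-\sqrt S/m}$. A union bound over the $N+1\le e^m$ blocks proves the claim.

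\emph{(iii) We have $\|b\|_\infty\le u/4$.}
Shift one coordinate by $\pm\frac i4\log R$. The corresponding $t_j$ moves by $O(R^{-1/4})$. The derivative of $Y$ is bounded on $|\im t|\le1$ in terms of $m$ alone. So for large $R$, the shifted function $F$ has modulus at most $e^u$. By Parseval's identity, the chosen entry of $b$ exceeds $u/4$ in absolute value with probability at most $2e^{2u}R^{-u/8}$. Since $u\ge16$, a union bound over the $(N+1)R$ coordinates works for large $R$, uniformly in $u$.

Keeping only the frequencies that satisfy (i)--(iii) gives $L_2$-error at most $\sqrt3\,e^{-3u/2}\le e^{-u}/2$. These frequencies obey
\[
 w(b)\le Cu^2m^2(u+m)^2\,\varphi(u/4)\le\varphi(u),
\]
because $\varphi(u)/\varphi(u/4)\ge\exp(u^{3/4}/2)$ and $u^{3/4}\ge(\log m)^{21/20}$.
\end{proof}

\noindent\textbf{Using non-negativity.}
The next lemma is the heart of the lower bound. We add a multiple of $g$ to each factor, take absolute values, and remove $g$ again. A low-degree polynomial is insensitive to the first and last operations. The middle one exposes the correlation between $g$ and $Y^2$.

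\begin{lemma}\label{lem:positive}
Consider finitely many blocks, indexed by $j$, and real numbers $\beta_j$ with $\eta\le|\beta_j|\le m\eta$. Let $\chi$ be a function of additional variables with $|\chi|\le1$. If $U\ge0$ is a trigonometric polynomial in all these variables, of logarithmic degree at most $D$, then
\[
 \Bigl|\E\Bigl[U\chi\prod_je^{i\beta_jY_j}\Bigr]\Bigr|
 \le\exp\Bigl(C\,\frac DK\log\frac1\eta-c\rho\sum_j\beta_j^2\Bigr)\,\E U.
\]
\end{lemma}

\begin{proof}
Normalize $\E U=1$, put $V=\rho\sum_j\beta_j^2$, and let $g_j$ be the function of Lemma~\ref{lem:witness} on block $j$. A product of $l\ge1$ distinct $g_j$ and any bounded function of the other variables has only frequencies with $\psi(b)>lK$. It is therefore orthogonal to $U$ when $l>D/K$. Hence
\[
 \Phi(z)=\E\Bigl[U\chi\prod_j\bigl(e^{i\beta_jY_j}+zg_j\bigr)\Bigr]
\]
is a polynomial in $z$ of degree at most $D/K$. We must bound $|\Phi(0)|$.

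Fix $z\in[z_*/2,z_*]$, where $z_*\le\frac12$ is a small absolute constant, and put
\[
 h_j=\frac{zg_j\,(1-\cos(\beta_jY_j))}{1+zg_j}.
\]
Then $|h_j|\le\beta_j^2Y_j^2$. Moreover, $|e^{i\beta_jY_j}+zg_j|^2=(1+zg_j)^2-2(1+zg_j)h_j$, and so
\[
 |e^{i\beta_jY_j}+zg_j|\le1+zg_j-h_j.
\]
Since $U\ge0$, it follows that
\begin{equation}\label{eq:key}
 |\Phi(z)|\le\Psi(z),\qquad\text{where}\qquad
 \Psi(y)=\E\Bigl[U\prod_j(1+yg_j-h_j)\Bigr].
\end{equation}
With the $h_j$ held fixed, $\Psi$ is again a polynomial of degree at most $D/K$. For signed $U$ we would have $|U|$ here, and this degree bound would be lost.

By Lemma~\ref{lem:witness} and the choice of $z_*$,
\[
 \E h_j\ge\frac{z\beta_j^2}2\Bigl(\E[gY^2]-C(z+\beta_j^2)\,\E Y^2\Bigr)\ge c\beta_j^2\rho.
\]
Let $0\le y\le\eta^2$. Since $\E g=0$, the independent variables $X_j=yg_j-h_j$ satisfy
\[
 \E X_j\le-c\beta_j^2\rho,\qquad|X_j|\le2\beta_j^2,\qquad\E X_j^2\le C\beta_j^4\rho.
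\]
We have $K\beta_j^2\le Km^2\eta^2=o(1)$, so $\E e^{KX_j}\le1+K\,\E X_j+K^2\,\E X_j^2\le e^{-cK\beta_j^2\rho}$. H\"older's inequality and \eqref{eq:hyper} now give
\[
 0\le\Psi(y)\le\|U\|_{K/(K-1)}\,\bigl\|e^{\sum_jX_j}\bigr\|_K
 \le\|U\|_2^{2/K}e^{-cV}\le e^{8D/K-cV}.
\]

By Chebyshev's extremal inequality, a polynomial of degree at most $l$ that is bounded by $1$ on $[-1,1]$ has modulus at most $(2|x|)^l$ at every real $x$ with $|x|\ge1$. Extrapolating $\Psi$ from $[0,\eta^2]$ to $z$ thus loses a factor of at most $(4/\eta^2)^{D/K}$. By \eqref{eq:key}, this bounds $\Phi$ on $[z_*/2,z_*]$. Extrapolating $\Phi$ from that interval to $0$ loses at most $6^{D/K}$. Altogether,
\[
 |\Phi(0)|\le(24e^8/\eta^2)^{D/K}e^{-cV}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}(b)]
Normalize $\E U=1$ and put $D=A\Lambda\psi(a)\le CAm\,\psi(a)$. Call an entry $a_j$ \emph{small} if $1\le|a_j|\le m$ and \emph{large} if $|a_j|>m$. One of the two kinds contributes at least half of $\psi(a)$.

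Suppose that the small entries do. For each small $a_j$, take the blocks $1,\dots,N$ of $G_j$ with $\beta=a_j\eta$, and absorb all other factors into $\chi$. Then
\[
 \rho\sum\beta^2\ge\sum_{a_j\text{ small}}a_j^2\ge\frac{\psi(a)}2,
 \qquad\text{whereas}\qquad
 \frac DK\log\frac1\eta\le\frac{CA}{\sqrt{\log m}}\,\psi(a).
\]
For large $m$, Lemma~\ref{lem:positive} gives the claim with an absolute $\delta\in(0,1]$.

Suppose instead that the large entries do. Here we use the summand $t_0$ of $G$. The Fourier coefficients of $e^{iy\cos x}$ have moduli $|J_b(y)|$, where $J_b$ is the Bessel function. We claim that
\[
 S(y):=\sum_{b\in\Z}\frac{J_b(y)^2}{(1+|b|)^2}\le(1+y^2)^{-c}\qquad\text{for all real }y.
\]
For large $|y|$, this follows from the uniform bound $|J_b(y)|\le|y|^{-1/3}$ \cite{Lan00}. On a bounded interval it follows from $S\le(1+3J_0^2)/4$, since $|J_0(y)|<1$ for $y\ne0$ and $J_0(y)=1-y^2/4+O(y^4)$.

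Let $F=e^{i\sum_ja_jG_j}$. By Cauchy--Schwarz, \eqref{eq:hyper}, and the product structure of $F$,
\[
 |\E[UF]|\le e^{5D}\Bigl(\sum_b|\widehat F(b)|^2e^{-2\psi(b)}\Bigr)^{1/2}
 \le e^{5D}\prod_{a_j\text{ large}}(1+2a_j^2/R)^{-cR/2}.
\]
For $R\ge m^2$ and $|a_j|>m$,
\[
 R\log(1+2a_j^2/R)\ge m^2\log(1+2a_j^2/m^2)\ge\frac{cm^2}{\log m}\,\log(1+|a_j|).
\]
Hence $|\E[UF]|\le\exp\bigl((CAm-cm^2/\log m)\,\psi(a)\bigr)\le e^{-\psi(a)}$ for large $m$.
\end{proof}

\section{Discussion and Related Work}\label{sec:discussion}

Theorem~\ref{thm:main} shows that the factor-two upgrade of \cite{LMZ26a} depends on the approximants coming from surface area bounds. It does not extend to arbitrary Gaussian $L_1$-approximants.

The separation also holds under the uniform distribution on the cube, with no bound claimed on the dimension. Replace each of the $d$ coordinates by a normalized sum of $n$ fresh signs, and let $n\to\infty$. The boundary of $H$ has measure zero, so Part~1 survives with error $2\eps$. Suppose that Part~2, with its right side doubled, failed for infinitely many $n$. Symmetrizing the offending polynomials gives polynomials in the $d$ sums that are non-negative on finer and finer grids, and we normalize them to have mean $1$. Their $L_2$-norms are bounded by hypercontractivity, so their coefficients are bounded by convergence of moments. A subsequential limit is non-negative on $\R^d$ and contradicts Part~2. Part~3 follows as before.

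Part~2 has a dual form that concerns positive examples. Put $\xi=e^{-k^c}$. The functional
\[
 q\mapsto\xi^{-1}\bigl(\E_{\gamma_d}[q]-(1-\xi)\,\E_{\gamma_d}[q\mid H]\bigr)
\]
is strictly positive on nonzero non-negative polynomials of degree at most $k^{1+c}$. It therefore lies in the interior of the cone generated by point evaluations, and so it is integration against a probability measure. In other words, replacing a $\xi$ fraction of the distribution $\gamma_d(\,\cdot\mid H)$ makes it match all Gaussian moments up to degree $k^{1+c}$. Without that replacement, the degree-$k$ approximant distinguishes it from $\gamma_d$.

The closest earlier separation that we know is due to Benjamini, Gurel-Gurevich, and Peled \cite{BGP12}. They showed on the cube that $L_2$-approximation does not imply sandwiching of comparable degree. Such an example cannot separate the two notions considered here, because squaring its $L_2$-approximant gives a non-negative $L_1$-approximant. On the analytic side, Eskenazis and Ivanisvili \cite{EI20} asked whether the dimension-free Bernstein--Markov inequality extends from $L_2$ to every $L_p$. Heilman and Ivanisvili \cite{HI26} report its failure for $1<p<2$ and disprove the related heat smoothing conjecture in that range. Those results concern signed polynomials.

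Several ingredients of our proof have precedents. Iterating a constant gain, and moving between Gaussian space and the torus by sums of cosines and dilations, both appear in \cite{HI26}. Bounded functions orthogonal to low-degree polynomials are the standard witnesses against $L_1$-approximation, and \cite{DFTWW15} obtains them from approximate witnesses using hypercontractivity. The splitting of an independent sum into $L_1$ and $L_2$ parts is in the spirit of Rosenthal \cite{Ros70}. The identity in Lemma~\ref{lem:sum} is that of Smolyak's sparse grids \cite{Smo63}. Reducing to univariate polynomial inequalities follows the polynomial method of \cite{NS94}.

Two questions remain. The first is to determine the worst-case exponent, which lies in $[1+c,2]$. The second is whether some polynomial upgrade, independent of the dimension, holds for every log-concave distribution.

\end{document}
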